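# A Direct Proof of the Safe Approximation in Robust Actionable Prescriptive Analytics

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Chen, Sim, Zhang, Zhao and Zhou, which provides a tractable safe approximation of a robust constraint with bilinear uncertainty under general norms. The original proof passes through five dualizations and two nested adaptive robust optimization problems. We instead read the approximation as a set of bounds on the value and slopes of one biaffine majorant. Safety then follows from two identities and the triangle inequality, and exactness without the bilinear term follows from one separating hyperplane. The approximating set and the hypotheses are unchanged. We also deduce the accompanying feasibility and optimality guarantees for linear optimization with recourse.

*Key words*: robust optimization, robust satisficing, bilinear uncertainty, safe approximation, side information

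## 1. Introduction

When a decision responds affinely to side information and is then multiplied by an uncertain outcome, the resulting constraint is bilinear in the two sources of uncertainty. In data-driven models based on the Wasserstein distance, such as the robust optimization model of Esfahani and Kuhn (2018) and the robust satisficing model of Long et al. (2023), this constraint must hold over the whole support, up to an allowance proportional to the distance from a historical sample. Chen et al. (2025, Theorem 2) construct a tractable safe approximation of such constraints for box supports and arbitrary norms. This result is the computational basis of their prescriptive analytics framework.

Their proof belongs to a line of work that combines dualization with the affine recourse adaptation of Ben-Tal et al. (2004). Bertsimas and de Ruiter (2016) develop this approach for two-stage linear problems, Zhen et al. (2022a,b) apply it to conic and bilinear problems, and Ramachandra et al. (2021) bring it to robust satisficing. To accommodate general norms, Chen et al. (2025) apply it twice, with the second application nested inside the first.

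Another line of work obtains valid inequalities by multiplying constraints, as in McCormick (1976) and Sherali and Alameddine (1992). Its close relation to affine recourse adaptation is well established (see, *e.g.*, Ardestani-Jaafari and Delage 2021, Zhen et al. 2022b, Bertsimas et al. 2023, Leclère 2026). We borrow from it the idea of certifying an inequality by adding non-negative products of slacks, and we use this idea to verify the approximation point by point.

### Summary of contributions

(i) We prove that the approximation is safe by a chain of three inequalities. The argument involves no dual problem, adaptive problem, or auxiliary uncertain parameter.

(ii) We prove the remaining assertions of the theorem using only the separating hyperplane theorem. We also show that the exactness assertion itself implies a supporting hyperplane theorem for every norm.

(iii) We deduce Theorem 3 of Chen et al. (2025) on reduced affine recourse, including the boundary case in which the target equals the empirical optimum.

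The theorems and the approximating set are due to Chen et al. (2025), and our contribution is the simpler argument. Theorem numbers and comparisons refer to their manuscript on Optimization Online, which contains the only earlier proof known to us. We have not examined the proofs in the journal version.

**Notation.** We write $[n]\triangleq\{1,\dots,n\}$, and $e_i$ is the $i$th unit vector. Inequalities between vectors or matrices are entrywise. The positive and negative parts of a vector $a$ are $a^+,a^-\ge 0$, so that $a=a^+-a^-$. Each of $\mathbb R^{n_u}$ and $\mathbb R^{n_v}$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|w\|_*\triangleq\max_{\|\xi\|\le1}w^\top\xi$. Thus $w^\top\xi\le\|w\|_*\|\xi\|$.

## 2. Robust constraints with bilinear uncertainty

The side information $u$ ranges over a nonempty set $\mathcal U\subseteq\mathbb R^{n_u}$ whose closure is a box $[\underline u,\overline u]$. The outcome $v$ ranges over a nonempty box $\mathcal V=[\underline v,\overline v]\subseteq\mathbb R^{n_v}$. We fix a sample $(\hat u,\hat v)$. The boxes may be degenerate, and the sample may lie outside them. Define

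$$
\bar{\mathcal Z}\triangleq\{(u,v,\sigma,\nu)\in\mathcal U\times\mathcal V\times\mathbb R\times\mathbb R \mid \sigma\ge\|u-\hat u\|,\ \nu\ge\|v-\hat v\|\}.
$$

For coefficients $q=(q_1,q_2,Q_3,q_4,q_5,q_6)\in\mathbb R^{n_u}\times\mathbb R^{n_v}\times\mathbb R^{n_v\times n_u}\times\mathbb R^3$, we consider the robust constraint

$$
h(u,v)\triangleq q_1^\top u+q_2^\top v+v^\top Q_3u\ \le\ q_4\sigma+q_5\nu+q_6\qquad\forall(u,v,\sigma,\nu)\in\bar{\mathcal Z}. \tag{1}
$$

### The safe approximation

Let $\mathcal Q$ be the set of $q$ with $q_4,q_5\ge0$ for which there are auxiliary variables

$$
\theta,\overline\lambda,\underline\lambda\in\mathbb R^{n_u},\qquad \overline p,\underline p\in\mathbb R^{n_v},\qquad \overline P,\underline P,\overline\Gamma,\underline\Gamma,\Theta\in\mathbb R^{n_v\times n_u}
$$

satisfying the following system, in which $\Theta'\triangleq\Theta-Q_3+\overline P-\underline P$:

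$$
h(\hat u,\hat v)+(\overline p+\overline P\hat u)^\top(\overline v-\hat v)+(\underline p+\underline P\hat u)^\top(\hat v-\underline v)+\overline\lambda^\top(\overline u-\hat u)+\underline\lambda^\top(\hat u-\underline u)\le q_6, \tag{2a}
$$

$$
\|q_1+Q_3^\top\hat v+\overline P^\top(\overline v-\hat v)+\underline P^\top(\hat v-\underline v)-\overline\lambda+\underline\lambda\|_*\le q_4, \tag{2b}
$$

$$
\|q_2-\overline p+\underline p+\Theta\overline u-\Theta'\underline u\|_*+\theta^\top(\overline u-\underline u)\le q_5, \tag{2c}
$$

$$
\|\Theta e_i\|_*\le\theta_i,\qquad\|\Theta'e_i\|_*\le\theta_i\qquad\forall i\in[n_u], \tag{2d}
$$

$$
p-\Gamma\overline u+(P+\Gamma)\underline u\ge0,\quad \Gamma\ge0,\quad P+\Gamma\ge0\qquad\forall(p,P,\Gamma)\in\{(\overline p,\overline P,\overline\Gamma),(\underline p,\underline P,\underline\Gamma)\}, \tag{2e}
$$

$$
\overline\lambda\ge0,\qquad\underline\lambda\ge0. \tag{2f}
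$$

This is the set $\mathcal Q_{\ell s}$ in Equation (16) of Chen et al. (2025), with the leaf and sample indices suppressed.

**Theorem 1 (Chen et al. 2025, Theorem 2).** *The condition $q\in\mathcal Q$ is a tractable safe approximation of Constraint (1), with the following properties.*

*(a) Every $q\in\mathcal Q$ satisfies (1). Conversely, every $q$ that satisfies (1) and has $Q_3=0$ belongs to $\mathcal Q$.*

*(b) If $h(\hat u,\hat v)\le q_6$, then $q\in\mathcal Q$ for all sufficiently large $q_4$ and $q_5$.*

*Proof.* See Appendix A.

As in the original result, tractability is relative to the norms: $\mathcal Q$ has a description of polynomial size by linear inequalities and dual-norm constraints. For instance, it is linear programming representable for the $\ell_1$ and $\ell_\infty$ norms, and second-order cone representable for the Euclidean norm.

### A biaffine majorant

Our proof evaluates the left-hand side of (2a) at an arbitrary point in place of the sample:

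$$
\Phi(u,v)\triangleq h(u,v)+(\overline p+\overline Pu)^\top(\overline v-v)+(\underline p+\underline Pu)^\top(v-\underline v)+\overline\lambda^\top(\overline u-u)+\underline\lambda^\top(u-\underline u). \tag{3}
$$

This function is affine in each argument separately, and every line of System (2) is a statement about it. Conditions (2e) and (2f) make $\Phi$ a majorant of $h$ on the support. Conditions (2c) and (2d) bound its slope in $v$, Condition (2b) bounds its slope in $u$ at $v=\hat v$, and Condition (2a) bounds its value at the sample. Moving to the sample one argument at a time, we obtain for $(u,v)\in\mathcal U\times\mathcal V$

$$
\begin{aligned}
h(u,v)&\le\Phi(u,v)\\
&\le\Phi(u,\hat v)+q_5\|v-\hat v\|\\
&\le q_6+q_4\|u-\hat u\|+q_5\|v-\hat v\|.
\end{aligned} \tag{4}
$$

We move $v$ first, while $u$ is still in its box. This is why the location of the sample does not matter.

**Remark 1.** The original proof dualizes over $v$, treats the multipliers as recourse decisions, and restricts them to affine mappings of $u$. It then dualizes over $u$ in three kinds of robust constraints. One of these requires a new uncertain vector, a second adaptive problem, and a second affine restriction. A fifth dualization gives exactness. The function $\Phi$ is a Lagrangian formed from the same multipliers, but estimating it directly removes all of these intermediate problems.

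**Remark 2.** We use separation only for the converse in Property (a), where some result of this kind is needed. Given $\xi\in\mathbb R^{n_u}$, take $\mathcal U=\{0\}$, $\mathcal V=\{0\}$, $(\hat u,\hat v)=(-\xi,0)$ and $q=(0,0,0,1,0,-\|\xi\|)$. Then (1) holds. Conditions (2a) and (2b) say that $w=\underline\lambda-\overline\lambda$ satisfies $w^\top\xi\ge\|\xi\|$ and $\|w\|_*\le1$. Hence the converse implies that the unit ball of every norm has a supporting hyperplane at each boundary point.

**Example 1 (Loss of exactness).** The majorant also shows why the converse can fail when $Q_3\ne0$. Take $\mathcal U=\mathcal V=[-1,1]$ with the absolute value as norm, and let $\hat u=\hat v=0$, $h(u,v)=uv$, $q_4=q_5=1/2$ and $q_6=0$. Then (1) holds. If $q\in\mathcal Q$, then $\Phi-h$ is non-negative at the four corners, while its average over them is $\Phi(0,0)\le0$. It therefore vanishes at the corners, so $\Phi=h$. The second inequality in (4) now fails at $(1,1)$, and so $q\notin\mathcal Q$.

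## 3. Robust satisficing with recourse

We now return to the application. Consider disjoint leaves $\mathcal U_\ell$ with outcome boxes $\mathcal V_\ell$, $\ell\in[L]$, each as in Section 2. There are samples $(\hat u_s,\hat v_s)$, $s\in[S]$, and the sets $\mathcal S_\ell\triangleq\{s\mid\hat u_s\in\mathcal U_\ell\}$ partition $[S]$. Every pair $(\ell,s)\in[L]\times[S]$ determines sets $\bar{\mathcal Z}_{\ell s}$ and $\mathcal Q_{\ell s}$. Each policy $x$ in the admissible set $\mathcal X$ is given by an affine mapping $x_\ell$ on leaf $\ell$. The cost is

$$
g(x,v)\triangleq\min_{y\in\mathbb R^{n_y}}\{d^\top y\mid F(v)x+By\ge f(v)\}, \tag{5}
$$

where $F$ and $f$ are affine and $B\in\mathbb R^{n_f\times n_y}$.

**Assumption 1.** *The empirical problem $\min_{x\in\mathcal X}\frac1S\sum_{s\in[S]}g(x(\hat u_s),\hat v_s)$ has an optimal policy $\hat x$ with finite value $Z_0$. Recourse is complete, i.e., $By\ge w$ is solvable for every $w$. Finally, $\hat u_s$ lies in the interior of $\mathcal U_\ell$ whenever $s\in\mathcal S_\ell$.*

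We identify a tuple $q$ with the function $q_4\sigma+q_5\nu+q_6-h(u,v)$ of $(u,v,\sigma,\nu)$. With this convention, Problem (17) of Chen et al. (2025) reads

$$
\begin{aligned}
\min\ &\kappa\\
\text{s.t. }&\tfrac1S\textstyle\sum_{s\in[S]}t_s\le\tau\\
&d^\top y_{\ell s}\le t_s+\kappa(\sigma+\nu)\ \text{ on }\bar{\mathcal Z}_{\ell s}&&\forall\ell\in[L],\ s\in[S]\\
&e_k^\top\big(F(v)x_\ell(u)+By_{\ell s}-f(v)\big)\in\mathcal Q_{\ell s}&&\forall\ell\in[L],\ s\in[S],\ k\in[n_f]\\
&x\in\mathcal X,\quad\kappa\ge0,\quad y_{\ell s}\text{ affine in }(u,v,\sigma,\nu).
\end{aligned} \tag{6}
$$

**Theorem 2 (cf. Chen et al. 2025, Theorem 3).** *Under Assumption 1, for every $\tau\ge Z_0$, Problem (6) has a feasible solution in which each $y_{\ell s}$ depends only on $(\sigma,\nu)$. If $n_y=1$ and $d\ne0$, the mappings*

$$
y^*_{\ell s}=(t_s+\kappa\sigma+\kappa\nu)/d
$$

*are optimal: substituting them into any feasible solution preserves feasibility and the objective value.*

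*Proof.* See Appendix A.

**Remark 3.** The feasibility argument shortens that of Chen et al. (2025) by using one recourse direction for all leaves and samples. The optimality argument takes place within Problem (6) and uses the fact that $\mathcal Q_{\ell s}$ is closed under addition.

## A. Proofs

The only outside result used for Theorem 1 is the separating hyperplane theorem: if $\mathcal G,\mathcal C\subseteq\mathbb R^n$ are nonempty, convex and disjoint, then some nonzero linear function $\psi$ satisfies $\sup_{\mathcal G}\psi\le\inf_{\mathcal C}\psi$ (Rockafellar 1970, Theorem 11.3). We apply it as in the classical proof of Fenchel's duality theorem (Rockafellar 1970, Section 31).

**Proof of Theorem 1.**

*Safety.* Take a solution of System (2) and a point $(u,v)\in\mathcal U\times\mathcal V$. Put $\alpha=\overline u-u\ge0$ and $\beta=u-\underline u\ge0$. For either triple in (2e),

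$$
p+Pu=\big[p-\Gamma\overline u+(P+\Gamma)\underline u\big]+\Gamma\alpha+(P+\Gamma)\beta\ \ge\ 0.
$$

Together with (2f), this shows that every term added to $h$ in (3) is non-negative, which is the first inequality in (4).

The gradient of the affine function $\Phi(u,\cdot)$ is

$$
q_2-\overline p+\underline p+(\Theta-\Theta')u=\big[q_2-\overline p+\underline p+\Theta\overline u-\Theta'\underline u\big]-\Theta\alpha-\Theta'\beta .
$$

By (2d) and the triangle inequality, $\|\Theta\alpha+\Theta'\beta\|_*\le\theta^\top(\alpha+\beta)=\theta^\top(\overline u-\underline u)$. By (2c), the gradient therefore has dual norm at most $q_5$, which gives the second inequality in (4).

The affine function $\Phi(\cdot,\hat v)$ is at most $q_6$ at $\hat u$ by (2a), and its gradient is the vector inside the norm in (2b). This gives the third inequality in (4). Since $q_4,q_5\ge0$, Constraint (1) follows.

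*Exactness.* Suppose that $Q_3=0$ and (1) holds. Letting $\sigma$ or $\nu$ tend to infinity shows that $q_4,q_5\ge0$. The sets

$$
\begin{aligned}
\mathcal G&=\{(u-\hat u,\ v-\hat v,\ h(u,v)-q_6)\mid u\in[\underline u,\overline u],\ v\in[\underline v,\overline v]\},\\
\mathcal C&=\{(\xi,\eta,z)\mid z>q_4\|\xi\|+q_5\|\eta\|\}
\end{aligned}
$$

are then nonempty and convex. They are disjoint by (1), which extends to the closure of $\mathcal U$ by continuity. Let $\psi$ separate them as above. Since $\mathcal C$ is an open cone on which $\psi\neq0$ is bounded below, we have $\inf_{\mathcal C}\psi=0$ and $\psi>0$ on $\mathcal C$. In particular $\psi(0,0,1)>0$, so after scaling we may write

$$
\psi(\xi,\eta,z)=z-(q_1-a)^\top\xi-(q_2-b)^\top\eta
$$

for some vectors $a$ and $b$. The inequalities $\psi>0$ on $\mathcal C$ and $\psi\le0$ on $\mathcal G$ give

$$
\|q_1-a\|_*\le q_4,\qquad\|q_2-b\|_*\le q_5,\qquad h(\hat u,\hat v)+a^\top(u-\hat u)+b^\top(v-\hat v)\le q_6, \tag{7}
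$$

the last for all $(u,v)$ in the closed boxes. Set $(\overline\lambda,\underline\lambda,\overline p,\underline p)=(a^+,a^-,b^+,b^-)$ and all other auxiliary variables to zero. The first two inequalities in (7) are (2b) and (2c). The third, evaluated at a corner that maximizes $a^\top u+b^\top v$, is (2a). Conditions (2d)–(2f) are immediate, so $q\in\mathcal Q$.

*Property (b).* As in Chen et al. (2025), set $\theta_i=\|Q_3e_i\|_*$ and all other auxiliary variables to zero. Then (2d)–(2f) hold, (2a) is the hypothesis, and (2b) and (2c) hold once $q_4$ and $q_5$ are large enough.

*Tractability.* System (2) has $O(n_un_v)$ variables and linear inequalities, and $2n_u+2$ dual-norm constraints. Every expression inside or outside a norm is linear jointly in $q$ and the auxiliary variables. Hence $\mathcal Q$ is a convex cone with a description of the claimed form. □

**Proof of Theorem 2.** Take $x=\hat x$ and $t_s=g(\hat x(\hat u_s),\hat v_s)$, so that the $t_s$ have average $Z_0\le\tau$. By complete recourse, choose $\bar y$ with $B\bar y\ge\mathbf 1$. For each $(\ell,s)$, also choose a feasible point $y^0_{\ell s}$ of Problem (5) at $(\hat x_\ell(\hat u_s),\hat v_s)$, taking it to be optimal when $s\in\mathcal S_\ell$. For $M\ge0$, put

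$$
y_{\ell s}=y^0_{\ell s}+M(\sigma+\nu)\bar y .
$$

Each membership constraint of (6) then has $q_4=q_5\ge M$. Its other coefficients do not depend on $M$, and they satisfy $h(\hat u_s,\hat v_s)\le q_6$ because $y^0_{\ell s}$ is feasible. By Theorem 1(b), one sufficiently large $M$ satisfies all of these finitely many constraints. The cost constraints become

$$
d^\top y^0_{\ell s}-t_s\le(\kappa-Md^\top\bar y)(\sigma+\nu)\quad\text{on }\bar{\mathcal Z}_{\ell s}.
$$

If $s\in\mathcal S_\ell$, the left-hand side is zero. Otherwise $\hat u_s$ is interior to a different leaf, so $\sigma+\nu\ge\inf_{u\in\mathcal U_\ell}\|u-\hat u_s\|>0$. In both cases the constraint holds for all sufficiently large $\kappa$, which proves feasibility.

Now let $n_y=1$ and $d\ne0$. We have $d\bar y\neq0$, and $d\bar y<0$ would make Problem (5) unbounded below. Hence every entry $B_k$ of $B$ satisfies $B_k/d=B_k\bar y/(d\bar y)>0$.

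Take any feasible solution of (6) and replace $y_{\ell s}$ by $y^*_{\ell s}$. The cost constraints then hold with equality. The function in the $k$th membership constraint increases by

$$
\frac{B_k}{d}\big(t_s+\kappa(\sigma+\nu)-d\,y_{\ell s}\big).
$$

This increment is affine and non-negative on $\bar{\mathcal Z}_{\ell s}$, so it belongs to $\mathcal Q_{\ell s}$ by the converse in Theorem 1(a). Since $\mathcal Q_{\ell s}$ is a convex cone, the membership constraint still holds. □
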